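\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\ineg}{{\smallsmile}}
\newcommand{\uneg}{{\smallfrown}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\TT}{\mathbf{T}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\Ra}{\Rightarrow}
\newcommand{\Dia}{\lozenge}
\newcommand{\sends}{\mathrel{\triangleright}}
\newcommand{\sys}[1]{\mathrm{#1}}

\title{One countermodel for the sequent systems\\ of negative modalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lahav, Marcos and Zohar proved that eight sequent systems for modal negations and their adjustment connectives are sound, complete and analytic (for a slightly extended subformula order), and that the six which do not concern symmetric frames enjoy strong cut-admissibility. Their proof uses the general theory of basic sequent systems, a three-valued non-deterministic semantics, and a partial semantics. We give a short self-contained proof, for arbitrary sets of assumptions. On signed formulas the two negations act as an ordinary box and diamond, so a single two-valued countermodel construction of a classical kind yields all these results at once. We also shorten the proof of their theorem on the definability of classical negation, and answer two of their questions: the two symmetric systems are not cut-free, and over serial symmetric frames either negation, with its own adjustment connective and the lattice connectives, defines classical negation.

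\medskip\noindent
\textbf{Keywords.} Negative modalities, signed formulas, cut-admissibility, analyticity.
\end{abstract}

\section{Signing the impossible}
\label{sec:goals}

\paragraph{Two ways of saying no}
In a Kripke model one may deny a formula weakly, by saying that it fails at some accessible world, or strongly, by saying that it fails at all of them. These are the negative modalities of unnecessity and impossibility. Marcos~\cite{Marcos} paired them with adjustment connectives, which detect non-classical behavior of a negation on a given formula. Dod\'o and Marcos~\cite{DM} gave a complete sequent system $\sys{PK}$ for the result of adding these four connectives to $\land,\lor,\top,\bot$. Neither implication nor classical negation is primitive in this language.

\paragraph{The theorem in question}
Lahav, Marcos and Zohar~\cite{LMZ}, extending~\cite{LMZ16}, studied $\sys{PK}$ and seven extensions of it. Their main result is spread over Sections~3--5 of~\cite{LMZ} and has three parts. Each system is sound and complete for its class of frames. Each is \emph{analytic}: a derivation needs only subformulas, in a slightly extended sense, of its assumptions and conclusion. Finally, all but the two systems for symmetric frames enjoy \emph{strong cut-admissibility}: cuts are needed only on formulas of the assumed sequents. Theorem~\ref{main} below contains all three parts.

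\paragraph{What becomes simpler}
The proof in~\cite{LMZ} imports its completeness theorems, and its criteria for cut-admissibility and analyticity, from the theory of basic systems of Lahav and Avron~\cite{LA}. It then converts three-valued quasi models into ordinary ones, adapts this conversion to functional frames, and uses partial models for symmetric frames. We need none of these steps. Although the language lacks classical negation, \emph{signed} formulas have one, namely the change of sign. This lets us write the negative modalities as a box and a diamond on signed formulas, and the adjustment connectives as conjunctions and disjunctions. The logical rules of $\sys{PK}$ shrink to three schemes, and three short lemmas produce an ordinary countermodel for any of the eight systems.

\paragraph{Where the ideas come from}
The tools are classical. Signed formulas and their uniform classification come from Smullyan~\cite{Smullyan} and, for modal logic, from Fitting~\cite{Fitting}. Reading a countermodel off saturated unprovable sets goes back to Hintikka~\cite{Hintikka} and Sch\"utte~\cite{Schutte}, and also underlies~\cite{LA}. Analytic cut for symmetric logics is found in Takano~\cite{Takano92}; see also Gor\'e~\cite{Gore}. The closest argument to ours is Takano's semantic analysis~\cite{Takano18} of calculi with classical connectives and a positive box. Our contribution is to put the systems of~\cite{LMZ} in a form to which this method applies directly and uniformly. No result of these works is assumed.

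\paragraph{The way ahead}
Sections~\ref{sec:signs} and~\ref{sec:systems} present the semantics, the systems and the theorem. Section~\ref{sec:model} builds the countermodel, and Section~\ref{sec:frames} checks its frame. Section~\ref{sec:def}, which is independent of that proof, deals with classical negation.

\section{On negative modalities and their signs}
\label{sec:signs}

\subsection{Negations and adjustment connectives}

Formulas are built from countably many variables with $\top,\bot,\land,\lor$ and the unary connectives $\ineg,\uneg,\CC,\DD$. (The last two are the circled smile and circled frown of~\cite{LMZ}.) A \textsl{model} consists of a frame $\langle W,R\rangle$, with $W\neq\varnothing$ and $R\subseteq W\times W$, and a truth-value for each variable at each world. If $wRv$, then $v$ is a \textsl{successor} of~$w$. The connectives $\top,\bot,\land,\lor$ are classical at each world, and
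\[
\begin{array}{lcl}
w\Vdash\ineg\varphi &\text{iff}& v\nVdash\varphi\text{ for some successor $v$ of $w$},\\
w\Vdash\uneg\varphi &\text{iff}& v\nVdash\varphi\text{ for every successor $v$ of $w$},\\
w\Vdash\CC\varphi &\text{iff}& w\nVdash\varphi\text{ or }w\nVdash\ineg\varphi,\\
w\Vdash\DD\varphi &\text{iff}& w\nVdash\varphi\text{ and }w\nVdash\uneg\varphi.
\end{array}
\]
Let $\preceq$ be the least reflexive and transitive relation that contains the subformula relation and has $\ineg\varphi\preceq\CC\varphi$ and $\uneg\varphi\preceq\DD\varphi$. The \textsl{weight} of a formula is its number of symbols, with $\CC$ and $\DD$ counted twice. Weight decreases when we descend strictly along~$\preceq$.

A frame is \textsl{functional} if every world has exactly one successor. The two negations agree on such frames. Accordingly, as in~\cite{LMZ}, the logic of functional frames has only one of them: there $\uneg$ is to be read as $\ineg$ in every definition and rule.

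\subsection{Turning negative into positive}

A \textsl{signed formula} $x$ is an expression $\TT\varphi$ or $\FF\varphi$. The former \textsl{holds} at $w$ if $w\Vdash\varphi$, the latter if $w\nVdash\varphi$. We write $\overline{x}$ for $x$ with the opposite sign. Define
\[
\Box\TT\varphi:=\FF\ineg\varphi,\qquad
\Box\FF\varphi:=\TT\uneg\varphi,\qquad
\Dia\TT\varphi:=\FF\uneg\varphi,\qquad
\Dia\FF\varphi:=\TT\ineg\varphi.
\]
These are abbreviations, and add nothing to the language. By the clauses above, $\Box x$ holds at a world iff $x$ holds at all its successors, and $\Dia x$ holds iff $x$ holds at some successor. Also $\overline{\Box x}=\Dia\overline{x}$ and $\overline{\Dia x}=\Box\overline{x}$.

The remaining connectives give \textsl{conjunctive} signed formulas $\alpha$ and \textsl{disjunctive} ones~$\beta$:
\[
\begin{array}{l|l@{\qquad\qquad}l|l}
\alpha&\text{components}&\beta&\text{components}\\\hline
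\TT\top,\ \FF\bot&\text{none}&\FF\top,\ \TT\bot&\text{none}\\
\TT(\varphi\land\psi)&\TT\varphi,\ \TT\psi&\FF(\varphi\land\psi)&\FF\varphi,\ \FF\psi\\
\FF(\varphi\lor\psi)&\FF\varphi,\ \FF\psi&\TT(\varphi\lor\psi)&\TT\varphi,\ \TT\psi\\
\FF\CC\varphi&\TT\varphi,\ \TT\ineg\varphi&\TT\CC\varphi&\FF\varphi,\ \FF\ineg\varphi\\
\TT\DD\varphi&\FF\varphi,\ \FF\uneg\varphi&\FF\DD\varphi&\TT\varphi,\ \TT\uneg\varphi
\end{array}
\]
An $\alpha$ holds at a world iff all its components do, and a $\beta$ iff some component does. Every signed formula is a signed variable, an $\alpha$, a $\beta$, a $\Box x$ or a $\Dia x$.

\section{Proof systems for $PK$ and its extensions}
\label{sec:systems}

We identify a \textsl{sequent} $\Gamma\Ra\Delta$, where $\Gamma$ and $\Delta$ are finite sets of formulas, with the set $\TT\Gamma\cup\FF\Delta$. By its \textsl{formulas} we mean the members of $\Gamma\cup\Delta$. A world \textsl{realizes} a set of signed formulas if they all hold there. Thus a sequent is \textsl{valid} in a model, in the usual sense, iff no world realizes it.

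Write $\Box x\sends x$ for every $x$; four of the systems will enlarge this relation. One may read $y\sends x$ as `$y$ sends $x$ to all successors'. All eight systems have the following rules, where $A$ is any sequent and commas denote unions:
\[
[id]\ \frac{}{\TT p,\FF p}\qquad\quad
[W]\ \frac{A}{A,x}\qquad\quad
[cut]\ \frac{A,x\qquad A,\overline{x}}{A}
\]
\[
[\alpha]\ \frac{A,x_1,\dots,x_n}{A,\alpha}\qquad
[\beta]\ \frac{A,x_1\quad\cdots\quad A,x_n}{A,\beta}\qquad
[\Dia]\ \frac{x_1,\dots,x_n,z}{y_1,\dots,y_n,\Dia z}
\]
In $[id]$, $p$ is a variable. In $[\alpha]$ and $[\beta]$, the $x_i$ are the components of $\alpha$ and $\beta$ respectively. In $[\Dia]$ we require $y_i\sends x_i$ for each $i$, with $n\geq0$ and repetitions allowed. The same requirement applies to the first of two further rules:
\[
[ser]\ \frac{x_1,\dots,x_n}{y_1,\dots,y_n}\qquad\qquad
[ref]\ \frac{A,x}{A,\Box x}
\]
The systems and their frames are as follows.
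\begin{center}
\begin{tabular}{l|l|c|c}
System&Frames&Further pairs in $\sends$&Further rule\\\hline
$\sys{PK}$&all&&\\
$\sys{PKD}$&serial&&$[ser]$\\
$\sys{PKT}$&reflexive&&$[ref]$\\
$\sys{PKF}$&functional&&$[ser]$\\
$\sys{PKB}$&symmetric&$x\sends\Dia x$&\\
$\sys{PKDB}$&serial and symmetric&$x\sends\Dia x$&$[ser]$\\
$\sys{PK4}$&transitive&$\Box x\sends\Box x$&\\
$\sys{PKD4}$&serial and transitive&$\Box x\sends\Box x$&$[ser]$
\end{tabular}
\end{center}

These are the systems of~\cite{LMZ}, in different notation. The schemes $[\alpha]$ and $[\beta]$ list the rules given there for $\land,\lor,\CC,\DD$. For $n=0$ they give weakenings and the axioms for $\top$ and $\bot$. The relation $\sends$ is the modal context relation of~\cite{LMZ} read from conclusion to premise. For its plain, symmetric and transitive versions, $[ser]$ unfolds to
\[
\frac{\Gamma\Ra\Delta}{\uneg\Delta\Ra\ineg\Gamma}\qquad
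\frac{\ineg\Gamma',\Gamma\Ra\Delta,\uneg\Delta'}{\Delta',\uneg\Delta\Ra\ineg\Gamma,\Gamma'}\qquad
\frac{\uneg\Gamma',\Gamma\Ra\Delta,\ineg\Delta'}{\uneg\Gamma',\uneg\Delta\Ra\ineg\Gamma,\ineg\Delta'}
\]
which are the rules $[\mathbf{D}]$, $[\mathbf{D}_B]$ and $[\mathbf{D}_4]$. To these contexts $[\Dia]$ adds either $\varphi$ on the left of the premise and $\uneg\varphi$ on the right of the conclusion, or $\varphi$ on the right and $\ineg\varphi$ on the left. This gives the pairs $[{\Ra}\uneg],[\ineg{\Ra}]$ and $[\mathbf{B}_1],[\mathbf{B}_2]$ and $[\mathbf{4}_1],[\mathbf{4}_2]$. The two signs in $[ref]$ give $[\mathbf{T}_1],[\mathbf{T}_2]$. In $\sys{PKF}$ the rule $[ser]$ is $[\mathbf{Fun}]$, and $[\Dia]$ is a special case of it, since there $\Dia z=\Box z$.

\begin{theorem}[Lahav, Marcos and Zohar]
\label{main}
Let $\sys{G}$ be one of the eight systems, $S$ a set of sequents, and $\Gamma,\Delta$ sets of formulas. All three sets may be infinite. The following are equivalent.
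\begin{enumerate}
\item[(i)] Some sequent contained in $\TT\Gamma\cup\FF\Delta$ is derivable from $S$ in $\sys{G}$.
\item[(ii)] If all sequents of $S$ are valid in a model based on a frame for $\sys{G}$, then no world of that model realizes $\TT\Gamma\cup\FF\Delta$.
\item[(iii)] Some sequent contained in $\TT\Gamma\cup\FF\Delta$ has a derivation from $S$ in $\sys{G}$ such that
\begin{enumerate}
\item[(a)] each formula in it is $\preceq$ some formula of $\Gamma\cup\Delta$ or of a sequent in $S$;
\item[(b)] unless $\sys{G}$ is $\sys{PKB}$ or $\sys{PKDB}$, each cut is on a formula of a sequent in~$S$.
\end{enumerate}
\end{enumerate}
\end{theorem}

The equivalence of (i) and (ii) is strong soundness and completeness. When $\Gamma$ and $\Delta$ are finite, weakening lets us take the sequent in (i) and (iii) to be $\Gamma\Ra\Delta$ itself. Then (a) is analyticity and (b) is strong cut-admissibility.

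Trivially (iii) implies (i). To see that (i) implies (ii), we check that in a model on a frame for $\sys{G}$, if a world $w$ realizes the conclusion of a rule, then some world realizes a premise. No world realizes $[id]$. For $[W]$, $[cut]$, $[\alpha]$, $[\beta]$ and, by reflexivity, $[ref]$, take $w$ itself. Next, if $y\sends x$ and $y$ holds at $w$, then $x$ holds at all successors of $w$. For the further pairs this follows from symmetry and transitivity respectively. So for $[\Dia]$ take a successor at which $z$ holds, and for $[ser]$ take any successor.

It remains to show that (ii) fails whenever (iii) does.

\section{Three for the price of one: completeness, cut-admissibility and analyticity}
\label{sec:model}

Fix $\sys{G},S,\Gamma,\Delta$ for which (iii) fails. Let $X$ consist of the formulas permitted by~(a), taken with both signs. Then $X$ contains the components of its members, and it contains $x$ whenever it contains $\Box x$ or $\Dia x$. Call a derivation from $S$ \textsl{tidy} if it satisfies (a) and~(b).

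\subsection*{Step 1. The worlds}

A subset of $X$ is \textsl{open} if none of its finite subsets has a tidy derivation. By assumption $\TT\Gamma\cup\FF\Delta$ is open. Every open set extends to a maximal one: enumerate $X$, and add each member in turn if the result is still open. Let $W$ be the set of maximal open sets.

\begin{lemma}
\label{local}
Let $w\in W$.
\begin{enumerate}
\item[(1)] If $\alpha\in w$, all its components are in $w$. If $\beta\in w$, some component is in~$w$.
\item[(2)] If $x\in X$ and (b) permits a cut on its formula, then $x\in w$ or $\overline{x}\in w$.
\item[(3)] If $\sys{G}$ has $[ref]$ and $\Box x\in w$, then $x\in w$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each claim concerns a rule that leads, for any $A$, from premises $A\cup P_1,\dots,A\cup P_k$ to $A\cup Q$, where $P_i\subseteq X$ and $Q\subseteq w$. It asserts that $P_i\subseteq w$ for some~$i$. Otherwise, by maximality, no $w\cup P_i$ is open. By weakening there is then one finite $A\subseteq w$ such that every $A\cup P_i$ has a tidy derivation. The rule gives a tidy derivation of $A\cup Q\subseteq w$, a contradiction.
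\end{proof}

For $w\in W$ put $w^\sharp:=\{x\in X\mid y\sends x\text{ for some }y\in w\}$.

\begin{lemma}
\label{modal}
Let $w\in W$. If $\Dia z\in w$, then $w^\sharp\cup\{z\}$ is open. If $\sys{G}$ has $[ser]$, then $w^\sharp$ is open.
\end{lemma}

\begin{proof}
If the first claim fails then, weakening if necessary, some sequent $x_1,\dots,x_n,z$ with all $x_i\in w^\sharp$ has a tidy derivation. Choose $y_i\in w$ with $y_i\sends x_i$. Rule $[\Dia]$ gives a tidy derivation of $\{y_1,\dots,y_n,\Dia z\}\subseteq w$, a contradiction. For the second claim, omit $z$ and $\Dia z$ and use $[ser]$.
\end{proof}

\subsection*{Step 2. The countermodel}

For $w,v\in W$ and each variable $p$, set
\[
wRv\ \text{ iff }\ w^\sharp\subseteq v,\qquad\qquad
w\Vdash p\ \text{ iff }\ \TT p\in w.
\]
If $\sys{G}$ is $\sys{PKF}$, every world has a successor by Lemma~\ref{modal}, and we shrink $R$ by keeping exactly one for each world. Compound formulas are evaluated by the ordinary clauses of Section~\ref{sec:signs}.

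\begin{lemma}
\label{truth}
If $x\in w\in W$, then $x$ holds at $w$.
\end{lemma}

\begin{proof}
We use induction on the weight of the formula of $x$, for all worlds at once. For $\TT p$ the claim is the definition. If $\FF p\in w$, then $\TT p\notin w$ because of $[id]$. For $\alpha$ and $\beta$, apply Lemma~\ref{local}(1) and the induction hypothesis. If $\Box z\in w$, then $z\in w^\sharp$, so $z$ belongs to every successor of $w$ and hence holds there. For $\sys{PKF}$ this exhausts the cases, since $\Dia z=\Box z$. In the other systems, if $\Dia z\in w$, use Lemma~\ref{modal} to extend $w^\sharp\cup\{z\}$ to some $v\in W$. Then $wRv$ and $z$ holds at~$v$.
\end{proof}

Some world contains $\TT\Gamma\cup\FF\Delta$, and so realizes it. Moreover, every $s\in S$ is valid in the model. Indeed, let $w\in W$. As $s$ has a one-line tidy derivation, some $x\in s$ lies outside $w$. Lemma~\ref{local}(2) gives $\overline{x}\in w$, so $\overline{x}$ holds at $w$, and $w$ does not realize~$s$.

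Thus the model refutes (ii), provided that $\langle W,R\rangle$ is a frame for~$\sys{G}$. For $\sys{PK}$ there is nothing more to prove.

\section{The special classes of frames}
\label{sec:frames}

\subsection{The frame is of the right kind}

\paragraph{Seriality and functionality}
If $\sys{G}$ has $[ser]$, then $w^\sharp$ is open and so extends to a world. For $\sys{PKF}$ the frame is functional by construction.

\paragraph{Reflexivity}
For $\sys{PKT}$, Lemma~\ref{local}(3) says that $w^\sharp\subseteq w$.

\paragraph{Symmetry}
In $\sys{PKB}$ and $\sys{PKDB}$, $y\sends x$ implies $\overline{x}\sends\overline{y}$, since this operation exchanges the pairs $\Box z\sends z$ and $\overline{z}\sends\Dia\overline{z}$. Let $wRv$ and $x\in v^\sharp$, say $y\sends x$ with $y\in v$. If $x\notin w$, then $\overline{x}\in w$ by Lemma~\ref{local}(2), so $\overline{y}\in w^\sharp\subseteq v$. By Lemma~\ref{truth} both $y$ and $\overline{y}$ would hold at $v$, which is impossible. Hence $v^\sharp\subseteq w$.

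\paragraph{Transitivity}
In $\sys{PK4}$ and $\sys{PKD4}$, $y\sends x$ implies $y\sends y$. Let $wRvRu$ and $x\in w^\sharp$, say $y\sends x$ with $y\in w$. Then $y\in w^\sharp\subseteq v$, so $x\in v^\sharp\subseteq u$. Hence $wRu$.

\medskip\noindent
This covers all eight systems and completes the proof of Theorem~\ref{main}.\qed

\subsection{Symmetry does need cut}

Whether $\sys{PKB}$ is cut-free was left open in~\cite{LMZ}. A failure of cut-elimination in a related system with implication had been found by Avron and Zamansky~\cite{AZ}. In our notation it is easy to see that the exception in~(b) is necessary.

\begin{proposition}
\label{nocut}
The sequent $p,q\Ra\uneg\uneg(p\land q)$, for distinct variables $p,q$, is derivable in $\sys{PKB}$ and in $\sys{PKDB}$, but has no cut-free derivation in either.
\end{proposition}

\begin{proof}
On a symmetric frame, if $p\land q$ is true at a world, then $\uneg(p\land q)$ is false at all its successors. So the sequent is valid, and derivable by Theorem~\ref{main}.

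With $z=\TT\uneg(p\land q)$, the sequent is $\{\TT p,\TT q,\Dia z\}$. Remove the final weakenings from a supposed cut-free derivation. What remains derives a subset of this set, so its last rule can only be $[\Dia]$ or $[ser]$. No member of the set has the form $\Box x$, and hence the premise is contained in
\[
\{\Dia\TT p,\ \Dia\TT q,\ \Dia\Dia z,\ z\}.
\]
Take two worlds with the universal relation, with $p$ true only at one and $q$ only at the other. Then $z$ holds at both, so both realize the displayed set. The frame is serial and symmetric, so by soundness the premise is not derivable.
\end{proof}

\section{Defining classical negation}
\label{sec:def}

Name each logic after its system, and write $L\setminus K$ for the fragment of $L$ without the connectives in~$K$. Classical negation is \textsl{definable} in a fragment if one of its formulas is true exactly where $p$ is false, in all models on the relevant frames. Parts (1) and (2) below make up Theorem~6.1 of~\cite{LMZ}. Part (3) answers the question, raised there, whether one adjustment connective suffices for $PKDB$.

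\begin{theorem}
Classical negation is
\begin{enumerate}
\item[(1)] definable in $PKT\setminus\{\ineg,\CC\}$, $PKT\setminus\{\uneg,\DD\}$, $PKD$, $PKF$, $PKD4$ and $PKDB$;
\item[(2)] not definable in $PK$, $PKB$, $PK4$, $PKT\setminus\{\CC,\DD\}$ or $PKDB\setminus\{\CC,\DD\}$, nor in $L\setminus\{\CC\}$ or $L\setminus\{\DD\}$ for $L\in\{PKD,PKF,PKD4\}$;
\item[(3)] definable in $PKDB\setminus\{\ineg,\CC\}$ and in $PKDB\setminus\{\uneg,\DD\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The \textsl{dual} of a formula is obtained by exchanging $\land$ with $\lor$, $\top$ with $\bot$, $\ineg$ with $\uneg$, and $\CC$ with $\DD$. By induction, dualizing a formula and reversing the values of all variables reverses its value. So the dual of a definition of classical negation is again one, and the claims about $\{\uneg,\DD\}$-free fragments follow from those about $\{\ineg,\CC\}$-free fragments. Put $N\varphi:=\uneg\varphi\lor\DD\varphi$. This formula is true where $\varphi$ is false, and agrees with $\uneg\varphi$ where $\varphi$ is true.

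(1) On reflexive frames $Np$ works, since $\uneg p$ is false where $p$ is true. On serial frames take $(\uneg p\land\CC p)\lor\DD p$. Where $p$ is false, this agrees with $Np$. Where $p$ is true, $\DD p$ is false, and $\uneg p\land\CC p$ would make $p$ both false and true at a successor.

(2) Let $W=\{0,1\}$, make all variables true at $1$ only, and let $R=W\times U$, where $0\in U$ iff $\CC$ is omitted from the language, and $1\in U$ iff $\DD$ is omitted. Then $R$ is empty, a constant function, or universal, according as none, one or both are omitted. In each listed case it is of the required kind.

We claim that every formula of the fragment that is true at $0$ is true at $1$. This holds for variables and constants, and is preserved by $\land$ and $\lor$. Each of $\ineg\varphi$ and $\uneg\varphi$ has the same value at both worlds. If $\CC$ is present, then $1$ sees at most itself, so $\CC\varphi$ is true at $1$. If $\DD$ is present, then $0$ sees at most itself, so $\DD\varphi$ is false at $0$. This proves the claim, which a classical negation of $p$ would violate.

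(3) Take $\DD p\lor N(p\lor\DD p)$. If $p$ is false at $w$, then either $\DD p$ is true or $p\lor\DD p$ is false there, so the formula is true. If $p$ is true at $w$, the formula agrees there with $\uneg(p\lor\DD p)$. Choose a successor $v$ of $w$. By symmetry $\uneg p$ is false at $v$, so $p\lor\DD p$ is true at $v$. Hence the formula is false at~$w$.
\end{proof}

The formulas in (1) and the four models in (2) are those of~\cite{LMZ}. The common form $W\times U$ is what allows one induction to replace four. De Groot, Marcos and Stefanes~\cite{GMS} obtain undefinability in $PK$ from a general theory of simulations, and the claim in (2) is a preservation property of that kind.

\section{This is necessarily the end}

\paragraph{What became simpler}
Without unrestricted cut, a maximal open set may contain neither $\TT\varphi$ nor $\FF\varphi$. The quasi models of~\cite{LMZ} represent such a gap by a third value, which must afterwards be removed, and partial models account for the formulas outside~$X$. Lemma~\ref{truth} makes no claim about either kind of formula, so their values can be left to the ordinary semantics. Since both restrictions on derivations are built into the notion of an open set, completeness, analyticity and cut-admissibility need no separate proofs. The theory of~\cite{LA} applies to far more calculi than these eight, and we have not reproved it.

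\paragraph{What comes with it}
If $S$, $\Gamma$ and $\Delta$ are finite, then so is $X$, and the countermodel has at most $2^{|X|}$ worlds. The same proof therefore gives, for all eight systems, the finite model property and the decidability of derivability from finitely many sequents.

\end{document}
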